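# Comparison of Typical Errors in Linear and Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—On certain convex sets of functions, worst case errors of neural networks are much smaller than those of any linear approximator. It is shown that, with complexity measured by pseudo-dimension, this advantage disappears under every log-concave distribution of the target. For any input measure and any such distribution on the associated $L_2$ space, there is a subspace of dimension at most $CP/\varepsilon^4$ that competes with every set of approximants of pseudo-dimension at most $P$. With probability at least $1-\varepsilon$, its error is at most $1+\varepsilon$ times that of the best approximant in the set. The constant $C$ is absolute, and the subspace depends on the distribution. It follows that, on a bounded, convex, centrally symmetric set, such approximants improve on the Kolmogorov $CP$-width by at most a factor of the order of $\sqrt P$. For balls in variation norms whose widths decay as a power, networks with piecewise polynomial units attain this gain: the two exponents differ by exactly $1/2$.

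**Index Terms**—Average case error, curse of dimensionality, Kolmogorov width, linear and nonlinear approximation, log-concave distributions, pseudo-dimension.

## SUMMARY OF NOTATION

| | |
|---|---|
| $\Vert f-M\Vert$ | Distance of $f$ from the set $M$ in $X=L_2(\rho)$. |
| $\delta(K,M)$ | Deviation of $K$ from $M$. |
| $d_n(K)$, $b_n(K)$ | Kolmogorov and Bernstein widths. |
| $B_G$ | Unit ball in $G$-variation. |
| $\operatorname{Pdim}M$ | Pseudo-dimension of $M$. |
| $\lambda_j$, $\varphi_j$ | Eigenvalues and eigenfunctions of the covariance of the target. |
| $\tau_N$ | $\sum_{j>N}\lambda_j$. |
| $X_N$ | Span of the mean target and $\varphi_1,\dots,\varphi_N$. |
| $h$, $I$ | Differential entropy and mutual information. |

## I. INTRODUCTION

A standard reason for using neural networks on functions of many variables is that they provably outperform linear methods. Barron [1] found sets of functions of $d$ variables that networks with $n$ hidden units approximate within $O(n^{-1/2})$, although every $n$-dimensional subspace leaves an error of the order of at least $d^{-1}n^{-1/d}$. Kůrková and Sanguineti [2] extended this comparison to balls in variation norms. For variation with respect to half-spaces, Siegel and Xu [3] determined the exponents: $1/(2d)$ for subspaces and $1/2+1/(2d)$ for networks with bounded output weights.

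These are worst case errors, and the worst case for a subspace occurs at a single hidden unit. Two questions remain. Does the advantage extend to a substantial part of the ball, or of any other convex set? And how large can the worst case advantage be in general?

Earlier work on the first question treats particular approximators or particular distributions. Cohen and D'Ales [4] compared linear and wavelet approximation of random functions. For Gaussian vectors, Litvak and Tikhomirov [5] proved that the Karhunen–Loève basis is optimal among orthonormal bases for $n$-term approximation, up to a constant; see also [6]. Maiorov, Meir, and Ratsaby [7] studied ridge approximation of Sobolev classes equipped with a uniform measure. Marsiglietti and Kostina [8] compared rate-distortion functions of log-concave and Gaussian sources.

As for the second question, lower bounds valid for all convex sets are known when the parameters depend continuously on the target [9], or when bits are counted instead of parameters (see [10]). Maiorov and Ratsaby [11] introduced bounds based on pseudo-dimension, which need neither restriction, and obtained them for Sobolev classes.

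In this paper we answer both questions in $L_2$ spaces. Let the target $f$ have a log-concave distribution, for example the uniform distribution on any finite-dimensional convex body of functions. Let $M$ have pseudo-dimension at most $P$. For instance, $M$ may consist of all ReLU networks of a given architecture with $W$ unrestricted weights and $L$ layers, in which case $P=O(WL\log W)$. We prove (Theorem 2) that
$$\|f-X_N\|\le(1+\varepsilon)\|f-M\|\quad\text{with probability at least }1-\varepsilon,\qquad N\ge CP/\varepsilon^4 .$$
Here $X_N$ is a subspace of dimension at most $N+1$ determined by the distribution alone, whereas the network is fitted to each target. The constant does not depend on the number of variables, the input measure, or the spectrum. The factor $1+\varepsilon$ matters: when errors decay as $n^{-1/d}$, any fixed factor larger than one is worth exponentially many basis functions.

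Applied to a suitable distribution, the same estimates bound the worst case error of $M$ on any bounded, convex, centrally symmetric set $K$ from below by $c\,d_{CP}(K)/\sqrt P$ (Theorem 3). A companion upper bound holds for every ball in a variation norm (Theorem 4).

The proof reveals the leading coefficients of the target, corrupted by noise. We show that the best network then adds only a bounded multiple of $P$ bits, and that these bits cannot appreciably reduce the error. The second step uses Guan's covariance bound [12] and the solutions of the slicing and thin-shell problems by Klartag and Lehec [13], [14].

The paper is organized as follows. Section II collects definitions and known results. Section III contains information inequalities for log-concave vectors. Section IV compares typical errors. Section V derives the consequences for worst case errors and applies them to perceptrons.

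## II. PRELIMINARIES

### A. Approximation in $L_2$ Spaces

Throughout, $\rho$ is a $\sigma$-finite Borel measure on $\mathbb R^d$ and $X$ is the real space $L_2(\rho)$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We set $\|f-M\|=\inf_{g\in M}\|f-g\|$ and $\delta(K,M)=\sup_{f\in K}\|f-M\|$. The *Kolmogorov width* $d_n(K)$ is the infimum of the deviations of $K$ from subspaces of dimension at most $n$. The *Bernstein width* $b_n(K)$ is the supremum of the radii of centered $(n+1)$-dimensional balls contained in $K$.

For a bounded set $G\subset X$, the unit ball in *$G$-variation* is $B_G=\operatorname{cl}\operatorname{conv}(G\cup-G)$. It satisfies $d_n(B_G)=d_n(G)$ [2]. The set of linear combinations of at most $n$ elements of $G$ is $\operatorname{span}_nG$.

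### B. Networks and Pseudo-Dimension

Sets of approximants $M\subset X$ are nonempty and consist of everywhere defined functions. The *pseudo-dimension* of $M$ is the largest $P$ for which there are points $x_1,\dots,x_P$ and reals $t_1,\dots,t_P$ such that $(\mathbf 1\{g(x_i)>t_i\})_{i\le P}$, $g\in M$, takes all $2^P$ values. It does not increase if each $g(x)$ is replaced by $\psi_x(g(x))$, with $\psi_x$ continuous and nondecreasing. Below, $P$ is always a positive integer.

A finite set has pseudo-dimension at most $\log_2\operatorname{card}M$. For networks with $W$ weights and $L$ layers, the pseudo-dimension is [15], [16]:

- $O(WL\log W)$ for the ReLU;
- $O(WL\log W+WL^2)$ for any fixed piecewise polynomial activation, including the Heaviside function;
- $O(W^4)$ for the logistic sigmoid.

We use Haussler's theorem [17]. If $M$ consists of measurable functions with values in $[0,1]$, $\operatorname{Pdim}M\le P$, and $\nu$ is a probability measure, then for $0<a\le1$ the set $M$ has an $a$-net in $L_1(\nu)$ of cardinality at most
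$$e(P+1)(2e/a)^P\le(4e^2/a)^P. \tag{1}$$

### C. Log-Concave Distributions

A random vector is *log-concave* if it has, on the affine hull of its support, a density with concave logarithm. The property is preserved by affine maps and by joining independent vectors. A vector is *isotropic* if it has mean zero and identity covariance.

A probability measure $\mu$ on $X$ is log-concave if all its finite-dimensional continuous linear images are. It then has a finite second moment [18]. Examples are Gaussian measures, uniform measures on finite-dimensional convex bodies, and networks with fixed inner weights and log-concave output weights.

A target with distribution $\mu$ has the Karhunen–Loève expansion
$$f=\bar f+\sum_j\sqrt{\lambda_j}\,U_j\varphi_j ,$$
where $\lambda_1\ge\lambda_2\ge\dots$ and the $\varphi_j$ are orthonormal. Only positive eigenvalues enter the sum; a finite sequence is continued by zeros. Every finite subfamily of the $U_j$ is isotropic and log-concave.

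With $X_N=\operatorname{span}\{\bar f,\varphi_1,\dots,\varphi_N\}$, we have $\|f-X_N\|^2\le\sum_{j>N}\lambda_jU_j^2$. The mean of the right side, $\tau_N=\sum_{j>N}\lambda_j$, is the least mean square error achievable by an $N$-dimensional affine subspace.

We need three known facts. Let $U$ be isotropic and log-concave in $\mathbb R^J$, and let $Z$ be an independent standard Gaussian vector. There are absolute constants $C_0,C_1,C_2$ such that:

i) the density of $U$ is at most $C_0^J$ [13];

ii) $\mathbb E\big||U|^2-J\big|\le C_1\sqrt J$ [14];

iii) for $t>0$, the matrix $\Sigma_t=\operatorname{Cov}(U\mid\sqrt t\,U+Z)$ satisfies $\mathbb E\operatorname{tr}\Sigma_t^2\le C_2J$ [12], [13].

In [12] and [13], $\Sigma_t$ appears as the covariance of stochastic localization at time $t$. The first two derivatives of $t\mapsto I(U;\sqrt t\,U+Z)$ are $\frac12\mathbb E\operatorname{tr}\Sigma_t$ and $-\frac12\mathbb E\operatorname{tr}\Sigma_t^2$ [19], [20]. Thus iii) gives
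$$I(U;\sqrt t\,U+Z)\ge J\Big(\frac t2-\frac{C_2t^2}4\Big). \tag{2}$$
No regularity of the density is needed for (2), because its left side is upper semicontinuous under weak convergence of isotropic laws.

Finally, a centered log-concave real variable $\zeta$ satisfies
$$\mathbb E\zeta^4\le9(\mathbb E\zeta^2)^2. \tag{3}$$
In the symmetric case this holds with constant $6$ [21]. Applying that case to the difference of two independent copies gives (3).

## III. INFORMATION BOUNDS FOR LOG-CONCAVE VECTORS

### A. Information Carried by a Few Coordinates

Write $U^n=(U_1,\dots,U_n)$. The next lemma shows that even exact knowledge of a few coordinates says little about a noisy observation of the whole vector. Its proof is an entropic analog of the convexity argument of Rogers and Shephard for sections and projections [22].

**Lemma 1:** Let $U$ be isotropic and log-concave in $\mathbb R^J$, let $1\le n\le J$ and $0<t\le1/2$, and let $V=\sqrt t\,U+Z$, with $Z$ an independent standard Gaussian vector. Then
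$$I(U^n;V)\le2n\log(1/t)+2t^2J .$$

*Proof:* Put $Q=U^n$. Let $U'$ be a copy of $U$ independent of $(U,Z)$, and let $Q'$ consist of its first $n$ coordinates. Set $Q_t=(1-t)Q+tQ'$. The pair $(Q,V)$ has a log-concave density $q$, so
$$\mathbb E\log q(Q_t,V)\ge(1-t)\,\mathbb E\log q(Q,V)+t\,\mathbb E\log q(Q',V). \tag{4}$$
All entropies below are finite, being those of log-concave densities.

First, $\mathbb E\log q(Q,V)=-h(Q)-h(V)+I(Q;V)$.

Next, if $q_0$ is the density of $Q$ and $\gamma$ that of $Z$, then $q(y,v)=q_0(y)\,\mathbb E[\gamma(v-\sqrt t\,U)\mid Q=y]$. Jensen's inequality and $h(V)\ge h(Z)$ give
$$\mathbb E\log q(Q',V)\ge-h(Q)+\mathbb E\log\gamma(V-\sqrt t\,U')=-h(Q)-h(Z)-tJ\ge-h(Q)-h(V)-tJ .$$

Finally, since relative entropy is nonnegative,
$$\mathbb E\log q(Q_t,V)\le-h(Q_t,V)\le-h(V)-h(Q_t\mid V,Q)=-h(V)-h(Q)+n\log(1/t).$$
Substitution in (4) yields $(1-t)I(Q;V)\le n\log(1/t)+t^2J$. ∎

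### B. Lower Bounds on the Errors of Estimators

We use the following setting here and in Section IV-A.

- $U$ is isotropic and log-concave in $\mathbb R^m$, $\lambda_1\ge\dots\ge\lambda_m>0$, and $\xi_j=\sqrt{\lambda_j}\,U_j$.
- $A$ is an event with $\mathbb P(A)\ge p>0$, and $\mathbb E_A$ denotes expectation conditional on $A$.
- $2\le n\le m$, and $Z$ is a standard Gaussian vector in $\mathbb R^n$ independent of $(U,\mathbf 1_A)$.
- The noisy leading coefficients are $Y=\xi^n+\sqrt{\lambda_n}\,Z$.

Let $T$ be any random variable with at most $e^R$ values, and let $\hat\xi$ be a measurable function of $(Y,T)$. We give two lower bounds on
$$D=\mathbb E_A|\xi-\hat\xi|^2,$$
which we may assume finite. The first is Shannon's lower bound combined with fact i).

**Proposition 1:** $D\ge c\,p^2e^{-2R/n}\,n\lambda_n$.

*Proof:* All quantities are computed conditionally on $A$. The vector $Z$ is still standard Gaussian and independent of $U$. By i), the density of $\xi^n$ is at most $p^{-1}C_0^n\prod_{j\le n}\lambda_j^{-1/2}$. Hence
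$$h(\xi^n)\ge\tfrac12\sum_{j\le n}\log\lambda_j-n\log C_0-\log(1/p).$$
Since $\mathbb E_AY_j^2\le\lambda_j/p+\lambda_n\le2\lambda_j/p$,
$$I(\xi^n;Y)\le\tfrac12\sum_{j\le n}\log\frac{2\lambda_j}{p\lambda_n}.$$
As Gaussian vectors maximize entropy for a given second moment,
$$\frac n2\log\frac{2\pi eD}n\ge h(\xi^n\mid Y,T)\ge h(\xi^n)-I(\xi^n;Y)-R\ge\frac n2\log\frac{p\lambda_n}{2C_0^2}-\log\frac1p-R .$$
The claim follows because $p^{1+2/n}\ge p^2$. ∎

The second bound recovers almost all of the tail.

**Proposition 2:** If $0<\theta\le1/2$ and
$$N\ge\frac C{\theta p^2}\Big(R+n\log\frac2{\theta p}\Big), \tag{5}$$
then $D\ge(1-\theta)\sum_{j>N}\lambda_j$.

*Proof:* We take $C\ge1$, so that $N\ge n$. Put $\hat U_j=\hat\xi_j/\sqrt{\lambda_j}$ and $D_J=\mathbb E_A|U^J-\hat U^J|^2$. We shall show that
$$D_J\ge(1-\theta)(J-N)_+\qquad(1\le J\le m). \tag{6}$$
This suffices, since with $\lambda_{m+1}=0$ summation by parts gives
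$$D=\sum_J(\lambda_J-\lambda_{J+1})D_J\ge(1-\theta)\sum_{j>N}\lambda_j .$$

Fix $J>N$. Let $C_3=C_2/2+5$ and $t=\theta p/C_3$. Let $V=\sqrt t\,U^J+Z'$, where $Z'$ is standard Gaussian and independent of all other variables. Put $S=(Y,T,\mathbf 1_A)$ and $\tilde U=\mathbf 1_A\hat U^J$, which is a function of $S$. Entropies are now unconditional on $A$. We have
$$I(U^J;V)=I(S;V)+h(V\mid S)-h(Z').$$

The vector $Y$ is obtained from $U^n$ by adding independent noise. So Lemma 1 gives
$$I(S;V)\le I(U^n;V)+R+1\le2n\log(1/t)+2t^2J+R+1 .$$
By the Gaussian maximum of entropy and $\log(1+x)\le x$,
$$h(V\mid S)\le h(V-\sqrt t\,\tilde U)\le h(Z')+\tfrac t2\,\mathbb E|U^J-\tilde U|^2 .$$
Comparing with (2), we obtain
$$\mathbb E|U^J-\tilde U|^2\ge\big(1-(C_3-1)t\big)J-\frac2t\big(R+1+2n\log(1/t)\big).$$

The left side equals $\mathbb P(A)D_J+\mathbb E[\mathbf 1_{A^c}|U^J|^2]$. By ii),
$$\mathbb E[\mathbf 1_{A^c}|U^J|^2]\le(1-\mathbb P(A))J+C_1\sqrt J\le(1-\mathbb P(A))J+tJ+\frac{C_1^2}{4t}.$$
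Subtracting and dividing by $\mathbb P(A)\ge p$ gives
$$D_J\ge(1-\theta)J-\frac1{tp}\Big(2R+2+4n\log\frac1t+\frac{C_1^2}4\Big).$$
If $C$ in (5) is large enough, the subtracted term is at most $N/2\le(1-\theta)N$. This proves (6). ∎

## IV. COMPARISON OF TYPICAL ERRORS

### A. Reduction to Finitely Many Approximants

Networks with unrestricted weights have no finite nets. As in [11], we truncate them before applying (1). Here the truncation is centered at the noisy estimate of the target, and its level varies with the input.

**Proposition 3:** In the setting of Section III-B, let $f=\sum_{j\le m}\xi_j\varphi_j$, with $\varphi_j$ orthonormal in $X$. Let $\operatorname{Pdim}M\le P$ and $0<\eta\le1$, and put $\Omega=n\lambda_n+\sum_{j>n}\lambda_j$. There are a random variable $T$ with at most $(4/\eta)^{4P}$ values and an $X$-valued measurable function $\hat f$ of $(Y,T)$ such that
$$\big(\mathbb E_A\|f-\hat f\|^2\big)^{1/2}\le\big(\mathbb E_A\|f-M\|^2\big)^{1/2}+3\eta\sqrt{\Omega/p}.$$

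*Proof:* Fix everywhere finite representatives of the $\varphi_j$. Set
$$g_y=\sum_{j\le n}y_j\varphi_j\quad(y\in\mathbb R^n),\qquad F=\Big(\sum_{j\le m}\min(\lambda_j,\lambda_n)\varphi_j^2\Big)^{1/2}.$$
Then $\|F\|^2=\Omega$. For each $x$, the variable
$$f(x)-g_Y(x)=-\sqrt{\lambda_n}\sum_{j\le n}Z_j\varphi_j(x)+\sum_{j>n}\xi_j\varphi_j(x)$$
is centered and log-concave, with variance $F(x)^2$. Let $r=(|f-g_Y|-F/\eta)_+$. The inequality $(|v|-a)_+\le v^2/(4a)$ and (3) give $\mathbb E\,r(x)^2\le\eta^2F(x)^2$. Thus
$$\mathbb E_A\|r\|^2\le\eta^2\Omega/p. \tag{7}$$

Let $\Theta_yg(x)$ be the point of the interval $[g_y(x)-F(x)/\eta,\ g_y(x)+F(x)/\eta]$ nearest to $g(x)$. The map $\Theta_y$ does not increase distances in $X$. On $\{F>0\}$, the functions
$$u_g=\frac12+\frac{\eta(\Theta_yg-g_y)}{2F},\qquad g\in M,$$
take values in $[0,1]$ and form a set of pseudo-dimension at most $P$. For the probability measure $d\nu=F^2d\rho/\Omega$,
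$$\|\Theta_yg-\Theta_yg'\|^2\le4\eta^{-2}\,\Omega\,\|u_g-u_{g'}\|_{L_1(\nu)} .$$
By (1) with $a=\eta^4/4$, the set $\Theta_yM$ has an $\eta\sqrt\Omega$-net $\mathcal N_y$ with at most $(16e^2/\eta^4)^P\le(4/\eta)^{4P}$ elements.

Round $Y$ to a point $\bar Y$ of a fixed countable grid, with $|\bar Y-Y|\le\eta\sqrt\Omega$. Enumerate the net of each grid point. Let $\hat f$ be the first element of $\mathcal N_{\bar Y}$ nearest to $f$, and let $T$ be its index. For every $g\in M$,
$$\|f-\hat f\|\le\|f-\Theta_{\bar Y}f\|+\|\Theta_{\bar Y}f-\Theta_{\bar Y}g\|+\eta\sqrt\Omega\le\|r\|+\|f-g\|+2\eta\sqrt\Omega .$$
Take the infimum over $g$, and apply Minkowski's inequality and (7). ∎

### B. The Main Estimates

The first theorem bounds the error of $M$ not only on average, but on every set of targets that is not too small.

**Theorem 1:** Let $f$ have a log-concave distribution $\mu$ on $X$, let $\operatorname{Pdim}M\le P$, and let $\varepsilon,p\in(0,1]$. If
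$$N\ge\frac{CP}{\varepsilon p^2}\log\frac2{\varepsilon p},$$
then, for every Borel set $A\subset X$ with $\mu(A)\ge p$,
$$\mathbb E\big[\|f-M\|^2\,\big|\,f\in A\big]\ge(1-\varepsilon)\tau_N .$$
In particular, $\mathbb E\|f-M\|^2\ge(1-\varepsilon)\tau_N$ whenever $N\ge CP\varepsilon^{-1}\log(2/\varepsilon)$.

*Proof:* Translation does not change the pseudo-dimension, so we assume $\bar f=0$. We also write $A$ for the event $\{f\in A\}$.

Keeping only the first $m$ terms of the expansion of $f$ changes $(\mathbb E_A\|f-M\|^2)^{1/2}$ by at most $\sqrt{\tau_m/p}$, which tends to zero. It therefore suffices to treat $f=\sum_{j\le m}\xi_j\varphi_j$ and an arbitrary event $A$ of probability at least $p$.

Set
$$\theta=\varepsilon/3,\qquad n=8P,\qquad\eta=c_*(\theta p)^6,\qquad R=4P\log(4/\eta),$$
where $c_*\in(0,1]$ will be an absolute constant. Let $N_0$ be the least integer satisfying (5). Then
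$$n\le N_0\le\frac{Cn\log(4/\eta)}{\theta p^2},$$
with $C$ independent of $c_*$. We prove the inequality for $N_0$; it then holds for all larger $N$. We may assume $m>N_0$.

Take $T$ and $\hat f$ from Proposition 3, and put $\hat\xi_j=\langle\hat f,\varphi_j\rangle$. By Bessel's inequality,
$$\sqrt D\le\big(\mathbb E_A\|f-M\|^2\big)^{1/2}+3\eta\sqrt{\Omega/p}. \tag{8}$$
Since $e^{-2R/n}=\eta/4$, Propositions 1 and 2 give
$$n\lambda_n\le\frac{CD}{p^2\eta},\qquad\tau_{N_0}\le\frac D{1-\theta}\le2D .$$
Consequently,
$$\Omega\le N_0\lambda_n+\tau_{N_0}\le\frac{C\log(4/\eta)}{\theta p^4\eta}\,D .$$
Using $\eta\log(4/\eta)\le C\eta^{5/6}$, we get
$$\frac{9\eta^2\Omega}p\le\frac{C\eta^{5/6}}{\theta p^5}\,D=Cc_*^{5/6}\theta^4D\le\theta^2D$$
for a sufficiently small $c_*$. Now (8) yields
$$\mathbb E_A\|f-M\|^2\ge(1-\theta)^2D\ge(1-\theta)^3\tau_{N_0}\ge(1-\varepsilon)\tau_{N_0}.$$
Finally, $N_0\le CP(\varepsilon p^2)^{-1}\log(2/(\varepsilon p))$. ∎

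We can now compare the two errors on one and the same target.

**Theorem 2:** Let $f$ have a log-concave distribution on $X$, let $\operatorname{Pdim}M\le P$, and let $0<\varepsilon\le1$. If $N\ge CP/\varepsilon^4$, then
$$\mathbb P\big\{\|f-X_N\|\le(1+\varepsilon)\|f-M\|\big\}\ge1-\varepsilon .$$

*Proof:* Let $N_1$ be the least integer allowed by Theorem 1 with parameters $\varepsilon/4$ and $p=\varepsilon/2$. Then $N_1\le CP/\varepsilon^4$, so we may assume that $k=N-N_1\ge4C_1^2/\varepsilon^4$. If $\tau_{N_1}=0$, then $f\in X_N$ almost surely, so let $\tau_{N_1}>0$.

The set of targets with $\|f-M\|^2<(1-\varepsilon/4)\tau_{N_1}$ has probability less than $\varepsilon/2$. Otherwise it would contradict Theorem 1.

Let $Q=\sum_{j>N}\lambda_jU_j^2$. Summation by parts gives
$$Q-\tau_N=\sum_{J>N}(\lambda_J-\lambda_{J+1})\sum_{N<j\le J}(U_j^2-1).$$
By ii) and the inequality $\sqrt{J-N}\le(J-N_1)/(2\sqrt k)$,
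$$\mathbb E|Q-\tau_N|\le\frac{C_1}{2\sqrt k}\sum_{J>N_1}(\lambda_J-\lambda_{J+1})(J-N_1)\le\frac{\varepsilon^2}4\tau_{N_1}.$$
Hence $Q\le(1+\varepsilon/2)\tau_{N_1}$ outside an event of probability at most $\varepsilon/2$. Outside both exceptional events,
$$\|f-X_N\|^2\le Q\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\|f-M\|^2\le(1+\varepsilon)\|f-M\|^2 .\qquad∎$$

**Corollary 1:** Let $\mu$ be log-concave with $\inf_{N\ge1}N^{2\alpha}\tau_N>0$ for some $\alpha>0$, and let $\operatorname{Pdim}M_P\le P$ for $P=1,2,\dots$. Then $\limsup_{P\to\infty}P^\alpha\|f-M_P\|>0$ for $\mu$-almost every $f$.

*Proof:* Otherwise, by Egorov's theorem, $P^\alpha\|f-M_P\|$ tends to zero uniformly on a set $A$ of positive measure. This contradicts Theorem 1 with $\varepsilon=1/2$ and $p=\mu(A)$. ∎

Networks with other activations are covered when their weights are bounded. If $M$ has a $\Delta$-net with at most $2^P$ elements, then Theorem 2 applied to the net gives the same conclusion with $\|f-M\|+\Delta$ in place of $\|f-M\|$. For $W$ parameters in $[-B,B]$ and a parameterization that is $\Lambda$-Lipschitz from the maximum norm to $X$, one can take $P=\lceil W\log_2(2+\Lambda B/\Delta)\rceil$.

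### C. Necessity of the Assumptions

Let $\varphi_1,\dots,\varphi_m$ be the normalized characteristic functions of disjoint intervals. Let $M$ consist of the multiples of single functions $\varphi_j$. Then $\operatorname{Pdim}M=1$.

Log-concavity cannot be dropped. If $f$ is uniform on $\{\pm\varphi_j\}$, then $\|f-M\|=0$, while $\tau_N=1-N/m$ for $N\le m$.

The ratio $N/P$ must grow as $\varepsilon\to0$. Let $f=\sum_jU_j\varphi_j$ be standard Gaussian, with $m=\lceil1/\varepsilon\rceil$. Then $\mathbb E\|f-M\|^2=m-\mathbb E\max_jU_j^2$. So the inequality $\mathbb E\|f-M\|^2\ge(1-\varepsilon)\tau_N$ forces $N\ge(2-o(1))\log(1/\varepsilon)$.

## V. COMPARISON OF WORST CASE ERRORS

### A. Lower Bounds for Convex Sets

Any log-concave distribution supported on $K$ gives, through Theorem 1, a lower bound on $\delta(K,M)$. The simplest choice yields a counterpart of the theorem of DeVore, Howard, and Micchelli [9], with pseudo-dimension in place of continuity.

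**Corollary 2:** Let $K\subset X$, $\operatorname{Pdim}M\le P$, and $0<\varepsilon\le1$. If $n\ge CP\varepsilon^{-2}\log(2/\varepsilon)$, then $\delta(K,M)\ge(1-\varepsilon)b_n(K)$.

*Proof:* For the uniform distribution on an $(n+1)$-dimensional ball of radius $r$, and $N\le n$, we have $\tau_N=r^2(n+1-N)/(n+3)$. This is at least $(1-\varepsilon)r^2$ when $n\ge(N+2)/\varepsilon$. Apply Theorem 1 with $p=1$. ∎

Bernstein widths are one of the tools proposed in [2] for showing that linear methods are worse than networks. By Corollary 2, they bound the errors of networks as well.

The next lemma is a variant of Auerbach's maximal volume argument. It plays the role of Pukhov's inequality between Kolmogorov and Bernstein widths [23].

**Lemma 2:** Let $K\subset X$ be bounded, convex, and centrally symmetric. For every $N\ge1$, there is a log-concave distribution on $K$ with $\tau_N\ge d_{2N}(K)^2/(48N)$.

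*Proof:* Assume that $r=d_{2N}(K)/2>0$. Choose $f_1,\dots,f_{2N}\in K$ spanning a parallelotope of at least half the supremal volume. Each $f_i$ is then at distance at least $r$ from the span of the others. So the inverse of their Gram matrix has diagonal entries at most $r^{-2}$.

The eigenvalues $\gamma_1\ge\dots\ge\gamma_{2N}$ of the Gram matrix thus satisfy $\sum_j\gamma_j^{-1}\le2N/r^2$. By the Cauchy–Schwarz inequality, $\sum_{j>N}\gamma_j\ge Nr^2/2$.

Let $a$ be uniform in the unit ball of $\ell_1^{2N}$, and put $f=\sum_ia_if_i\in K$. The covariance eigenvalues of $f$ are $2\gamma_j/((2N+1)(2N+2))$. Hence $\tau_N\ge r^2/(12N)$. ∎

**Theorem 3:** There is an absolute integer $C$ such that, for every bounded, convex, centrally symmetric $K\subset X$ and every $M$ with $\operatorname{Pdim}M\le P$,
$$\delta(K,M)\ge c\,\frac{d_{CP}(K)}{\sqrt P}.$$

*Proof:* Combine Lemma 2 with Theorem 1 for $\varepsilon=1/2$ and $p=1$. ∎

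### B. Balls in $G$-Variation

A gain of $\sqrt n$ is known for entropy and Gelfand numbers of convex hulls [24] and for smoothly parameterized dictionaries [3]; see also [25]. For arbitrary $G$, it follows from balanced randomized rounding in the manner of [26] and [27].

**Proposition 4:** For every bounded $G\subset X$ and $n\ge1$,
$$\delta(B_G,\operatorname{span}_{4n}G)\le\sqrt{2/n}\;d_n(G).$$

*Proof:* Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $n$, and let $\beta=\sup_{g\in G}\|g-\Pi g\|$. It suffices to approximate a finite sum $f=\sum_ia_ig_i$, with $g_i\in G\cup-G$, $a_i\ge0$, and $\sum_ia_i\le1$. Put $r_i=g_i-\Pi g_i$.

Start from $x=a$, and call $i$ active if $0<x_i<1/n$. Suppose that there are $k\ge2n+2$ active indices. The vectors $v$ supported on them with $\sum_iv_i\Pi g_i=0$ and $\sum_iv_i=0$ form a space of dimension at least $k/2$. The nonnegative quadratic form $\|\sum_iv_ir_i\|^2$ has trace at most $k\beta^2$. So this space contains $v\ne0$ with
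$$\Big\|\sum_iv_ir_i\Big\|^2\le2\beta^2|v|^2 .$$
Move $x$ along $v$ or $-v$ until an active coordinate reaches $0$ or $1/n$. Choose the direction at random, so that the mean increment is zero. Repeat while at least $2n+2$ indices are active.

The process stops after a bounded number of steps. The final vector $x$ is nonnegative and has sum at most $1$. It has at most $2n+1$ active coordinates and at most $n$ coordinates not smaller than $1/n$. So its support has at most $4n$ elements. By orthogonality of martingale increments,
$$\mathbb E\Big\|f-\sum_ix_ig_i\Big\|^2=\mathbb E\Big\|\sum_i(x_i-a_i)r_i\Big\|^2\le2\beta^2\sum_i\operatorname{Var}x_i\le\frac{2\beta^2}n .$$
The last step holds because an initially active coordinate stays in $[0,1/n]$ and has mean $a_i$, while the others do not move. Take the infimum over $\Pi$. ∎

**Theorem 4:** Let $G\subset X$ be bounded and $\operatorname{Pdim}(\operatorname{span}_{4n}G)\le P$. Then
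$$c\,\frac{d_{CP}(G)}{\sqrt P}\le\delta(B_G,\operatorname{span}_{4n}G)\le\sqrt2\,\frac{d_n(G)}{\sqrt n}.$$
If $\operatorname{Pdim}(\operatorname{span}_nG)\le n^{1+o(1)}$, then, for every $\alpha\ge0$,
$$d_n(G)=n^{-\alpha+o(1)}\quad\Longleftrightarrow\quad\delta(B_G,\operatorname{span}_nG)=n^{-\alpha-1/2+o(1)}.$$

*Proof:* The inequalities are Theorem 3 for $K=B_G$ and Proposition 4. The equivalence follows by taking $P=n^{1+o(1)}$ and using that both sequences are nonincreasing. ∎

The hypothesis of the second statement holds for every bounded set of perceptrons with a fixed piecewise polynomial activation, for every $d$ and $\rho$.

### C. Perceptron Networks

Let $H_d$ be the set of characteristic functions of half-spaces of $\mathbb R^d$. Its variation ball is the principal example in [2].

**Corollary 3:**

i) Let $\rho$ be any probability measure on $\mathbb R^d$. Every log-concave distribution on $B_{H_d}$ satisfies
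$$\tau_N^{1/2}\le C\sqrt{d\log N/N}\qquad(N\ge2).$$

ii) Let $\rho$ be Lebesgue measure on $[0,1]^d$, $d\ge2$. With the supremum taken over log-concave distributions on $B_{H_d}$, and with constants depending on $d$,
$$\sup_\mu\tau_N^{1/2}\asymp N^{-\frac12-\frac1{2d}},\qquad\text{whereas}\qquad d_N(B_{H_d})\asymp N^{-\frac1{2d}}.$$

*Proof:* i) The Maurey–Jones–Barron bound gives $\delta(B_{H_d},\operatorname{span}_kH_d)\le k^{-1/2}$ [1], [2]. Also, $\operatorname{Pdim}(\operatorname{span}_kH_d)\le Ckd\log(2kd)$. By Theorem 1, $\tau_N\le2/k$ whenever $N\ge Ckd\log(2kd)$. Take $k=\lfloor cN/(d\log N)\rfloor$. If $k=0$, use $\tau_N\le1$.

ii) The order of $d_N$ is given in [3], and Lemma 2 then yields the lower bound on the supremum. By [3], the ball has a net with $2^P$ elements and radius $O(P^{-1/2-1/(2d)})$. Theorem 1 applied to this net yields the upper bound. ∎

Thus, on the very set used to separate the two methods, linear approximation attains the network rate on average under every log-concave distribution.

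## VI. DISCUSSION

On a ball in a variation norm, with units of nearly linear pseudo-dimension, networks gain one half in the exponent of the worst case error. No family of comparable pseudo-dimension gains more on any bounded, convex, centrally symmetric set. This gain is never visible under a log-concave distribution, so a probabilistic model meant to explain the advantage of networks must violate log-concavity. Sparse models, and models with random inner weights, can do so.

The results concern the $L_2$ norm and the existence of a subspace, not the cost of computing it. Complexity is measured by pseudo-dimension, which exceeds the number of weights by the factors listed in Section II-B and is infinite for sine units with unrestricted frequencies. For mean square errors, the best ratio $N/P$ in Theorem 1 lies between the orders $\log(1/\varepsilon)$ and $\varepsilon^{-1}\log(1/\varepsilon)$. Its exact order remains open.
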